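# Exact Straggler Compensation from History: Replaying Federated Learning with Optimal Latency and Near-Linear Work

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical federated learning loses time to stragglers and to the consensus required in every global round. Estimating missing submissions from history saves time but changes the trained model. We show that such estimation can recover the straggler-free run to any accuracy. Consider $S$ gradient steps on convex $L$-smooth losses with learning rate $\eta\le1/L$, whose owners attend each round independently with probability $q$. Our method recovers all iterates in $\tilde O(\sqrt{\eta LS}+1/q)$ rounds, so stragglers cost only an additive term. Consequently, any such SGD run can be computed in the optimal $\tilde O(1+\sqrt{\eta LS})$ parallel rounds with $\tilde O(S)$ total work. Randomness is essential: every fixed pattern with $N$ rounds and $W$ attendances needs $NW=\Omega(\eta LS^2)$. For convex hierarchical training, $T$ global rounds of $K$ edge rounds each can be replayed in $\tilde O(\sqrt T)$ global rounds of $O(\sqrt K)$ edge rounds each. Both counts are optimal, while traffic and gradient evaluations grow only polylogarithmically.

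## 1 Introduction

In blockchain-based hierarchical federated learning (BHFL), devices train locally, edge servers average their weights, and an elected leader averages the edge models. Every aggregation incurs network delay, and any participant may miss its deadline.

Wang, Hu, Xu and Xiong [1] proposed HieAvg, which extrapolates a straggler's missing weights from its earlier submissions. Their benchmark is the run without stragglers. Their bound, however, keeps a straggler term that does not vanish with more training. Extrapolating an ordinary training history cannot be exact in general, because a linear loss and a loss that flattens just beyond the last submitted model produce the same history.

This leaves a basic question. Can history replace missing submissions so well that the system obtains the *same models* as the straggler-free run, and at what cost?

One approach is to guess the whole run and improve the guess repeatedly, as in Picard iteration [4], [6]. This evaluates every step in every round. Even with only $\sqrt S$ rounds, work and traffic grow from $S$ to $S^{3/2}$, and nobody may be absent. Our main finding is that almost all of these evaluations can be replaced by history. The contributions are as follows.

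- We design **HistReplay**, which uses history at every dyadic time scale. It recovers the straggler-free run in $\tilde O(\sqrt{\eta LS}+1/q)$ rounds without waiting for anyone (Theorem 1).
- We obtain a parallel computation of the SGD trajectory that is optimal, up to logarithms, in rounds and total work simultaneously (Corollary 1).
- We prove that no attendance pattern fixed in advance can do this (Theorem 2).
- We reduce the number of rounds quadratically in both layers of BHFL, with polylogarithmic overhead in the convex case, and prove matching lower bounds (Theorems 3 and 4).

Section 2 gives the model and Section 3 the method. Sections 4 and 5 treat convergence and latency. Section 6 discusses earlier work, and Section 7 concludes. Proofs are in the appendix.

## 2 Federated Learning as a Chain of Steps

### 2.1 Chains and Replay

A *chain* in a Euclidean space is a run
$$y_*^{1}=0,\qquad y_*^{s+1}=y_*^s-\nabla\varphi_s(y_*^s),\qquad s=1,\dots,S.$$
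Starting at $0$ is only a translation. Let $R=\max_s|y_*^s|$. An *$\varepsilon$-replay* outputs every state $y_*^s$ with error at most $\varepsilon R$. Throughout, $0<\varepsilon\le1/2$, and $\tilde O$ hides powers of $\log(S/\varepsilon)$.

SGD with a fixed sample sequence is a chain, where $\varphi_s$ is the learning rate times the $s$-th minibatch loss. The losses may differ arbitrarily.

### 2.2 Hierarchical Training

The *reference run* of BHFL has $T$ global rounds. Each has $K$ edge rounds, and each edge round has $E$ local SGD steps. Minibatches and learning rates are fixed in advance, for example by a seed. As in [1], an edge aggregation takes the mean over one edge server's devices, and a global aggregation takes the mean over all $n$ devices.

Write the state as $Y=(w_1,\dots,w_n)$, with $|Y|^2=\frac1n\sum_i|w_i|^2$. Both aggregations are orthogonal projections $P$. Each is therefore a gradient step on the convex, $1$-smooth function $\frac12|(I-P)Y|^2$, so the reference run is also a chain.

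### 2.3 Stragglers

In Sections 3 and 4, each step has its own *owner*. An owner that attends a round returns gradients of its function at points chosen by the server. An absent owner returns nothing. In Section 5, the protocol generates attendance by tossing coins in order to save traffic.

## 3 The HistReplay Method

Let every $\varphi_s$ be $\ell$-smooth, where $0<\ell\le1$; for SGD, $\ell=\eta L$. Fix $\theta=2^{-J}\le1/64$. All sequences below are zero at indices $k\le0$.

### 3.1 Basic Sweep

In round $k\ge1$, the server sweeps through the chain using estimates $\hat g_k^s$ in place of gradients.

The chain is cut into *segments* of consecutive steps. A segment with $b$ steps must satisfy $\beta:=b\ell\theta\le1/50$. Put $c=24\beta$ and number its steps $1,\dots,b$. On input $x_k$, it computes
$$y_k^1=(1-c)x_k+cx_{k-1},\qquad y_k^{s+1}=y_k^s-\hat g_k^s, \tag{1}$$
and passes $y_k^{b+1}$ to the next segment. The first segment has input $0$.

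### 3.2 Straggler Mitigation

Fix a step and omit its superscript.

**Historical points.** The level-$j$ *blocks* are the intervals $\{2^jm+1,\dots,2^j(m+1)\}$, $m\in\mathbb Z$. Let $B_j(k)$ be the one containing $k$. Set
$$\tau_j=\frac{2^{-j}}{2J}\quad(1\le j\le J),\qquad \tau_0=1-\theta-\sum_{j=1}^J\tau_j\ge\frac12 .$$
Define
$$
\begin{aligned}
u_{j,k}&=2^{-j}\sum_{i\in B_j(k-2^{j+1})}a_i\qquad(1\le j\le J),\\
u_{0,k}&=\theta y_{k-1}+\tau_0a_{k-1}+\sum_{j=1}^J\tau_ju_{j,k},\\
a_k&=u_{0,k}+\theta(y_k-y_{k-1}).
\end{aligned}\tag{2}
$$
The gradient that the server would like to use is
$$g_k:=\nabla\varphi(u_{0,k})=\nabla\varphi(u_{J,k})+\sum_{j=0}^{J-1}h_{j,k},\qquad h_{j,k}:=\nabla\varphi(u_{j,k})-\nabla\varphi(u_{j+1,k}).$$
The term $h_{j,k}$ is constant on each level-$j$ block.

**Submissions and cold boot.** An owner attending round $k$ returns
$$h_{0,k},\qquad h_{j,k+2^j}\ \ (1\le j<J),\qquad \nabla\varphi(u_{J,k+2^J}).$$
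This takes at most $2J+1$ gradients, all at points determined by sweeps before $k$. The method begins with a cold boot of $2^J$ rounds, numbered $1-2^J,\dots,0$, in which all these points are $0$.

**Estimation of missing submissions.** Let $\xi_{0,k}$ indicate attendance in round $k$. For $j\ge1$, let $\xi_{j,k}$ indicate at least one attendance in $B_j(k-2^j)$. The server knows $h_{j,k}$ whenever $\xi_{j,k}=1$. With $\pi_j=1-(1-q)^{2^j}$, it uses
$$\hat g_k=\nabla\varphi(u_{J,k})+\sum_{j=0}^{J-1}\frac{\xi_{j,k}}{\pi_j}h_{j,k}. \tag{3}$$
The first term is missing only if the owner skipped a whole level-$J$ block. We call this a *blackout* and count it as a failure.

**Algorithm 1 (HistReplay).**

1. Run the cold boot.
2. For $k=1,\dots,N$: collect the submissions of attending owners, form (3), sweep by (1), and update (2).
3. Output the states of sweep $N$.

## 4 Convergence Analysis of HistReplay

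### 4.1 Assumptions

**Assumption 1.** Every $\varphi_s$ is convex and $\ell$-smooth, with $\ell\le1$.

**Assumption 2.** Each owner attends each round with a known probability $q$, independently across owners and rounds.

### 4.2 Convergence with Random Stragglers

We analyze the idealized process in which the first term of (3) is always supplied. It agrees with Algorithm 1 unless a blackout occurs.

Write $\delta y=y-y_*$, $\delta g=g-\nabla\varphi(y_*)$ and $\Delta y_k=y_k-y_{k-1}$. With $\omega=e^{\theta/8}$, define
$$\|x\|^2=\mathbb E\sum_{k=1}^N\omega^k|x_k|^2 .$$
The *dissipation* of a step is $z=\mathbb E\sum_{k=1}^N\omega^kZ_k$, where
$$Z_k=\frac1{\ell\theta}\Big(\tau_0|g_k-\nabla\varphi(a_{k-1})|^2+\sum_{j=1}^J\tau_j|g_k-\nabla\varphi(u_{j,k})|^2\Big).$$
The next two lemmas show that dissipation pays for the variance caused by absences.

**Lemma 1.** Every step satisfies
$$\|\delta y-\delta g\|^2+z\le\|\delta y\|^2+\ell\theta\|\Delta y\|^2+3R^2/\theta .$$

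**Lemma 2.** Suppose $q=1$ or $q\ge24J^2\theta$. Given the attendance of all earlier steps, the error $\zeta_k=\hat g_k-g_k$ has mean zero. Moreover, $\|\zeta\|^2\le z/2$.

**Lemma 3.** Under the same condition, every state of a segment with input $x$ satisfies
$$\|\delta y^s\|^2\le(1+6b\ell\theta^2)\|\delta x\|^2+4b^2R^2/\theta .$$

Thus errors grow at rate $O(\ell\theta^2)$ along the chain and decay at rate $\Omega(\theta)$ along the rounds.

**Theorem 1.** Let $q\ge1/S$ and $\lambda=\log_2(2S/\varepsilon)$. Under Assumptions 1 and 2, HistReplay gives an $\varepsilon$-replay with probability at least $1-\varepsilon$ after
$$O\big(\sqrt{\ell S\lambda}+\lambda^3/q\big)$$
rounds, including the cold boot.

A parallel machine can generate the attendance itself.

**Corollary 1.** Every chain satisfying Assumption 1 has an $\varepsilon$-replay, with probability at least $1-\varepsilon$, in $O(\sqrt{\ell S\lambda}+\lambda^3)$ rounds of parallel gradient evaluations. In expectation it uses $O(S\lambda^4)$ gradient evaluations and $\tilde O(S)$ vector operations.

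With $P$ gradient evaluations per round, SGD therefore takes $\tilde O(S/P+\sqrt{\ell S}+1)$ rounds. Up to logarithms, the speedup is linear for all $P\le\min\{S,\sqrt{S/\ell}\}$.

### 4.3 Fixed Attendance Patterns

Our lower bounds concern protocols that access losses through values and gradients. The numbers of oracle calls and of coin outcomes may be arbitrarily large, but are bounded independently of the dimension. A protocol must succeed with positive probability on every instance, in every dimension.

**Theorem 2.** Fix an attendance pattern with $N$ rounds and $W$ attendances in total. If it permits a $\frac15$-replay of every chain satisfying Assumption 1, then
$$NW\ge \ell S^2/720 .$$

Since $W\le NS$, even full attendance needs $\Omega(\sqrt{\ell S})$ rounds. Seeing a given owner at all takes $\Omega(1/q)$ rounds. Hence Theorem 1 is optimal up to logarithms.

A fixed pattern with attendance rate $q$ needs $\Omega(\sqrt{\ell S/q})$ rounds. For $\ell=1$ and $q=S^{-1/2}$, every planned schedule therefore needs $\Omega(S^{3/4})$ rounds, whereas random stragglers need $\tilde O(S^{1/2})$.

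## 5 Latency Optimization of BHFL

### 5.1 Latency Model

Let $\mathcal L_g$ be the fixed delay of a global round, including consensus, and $\mathcal L_e$ that of an edge round. Let $\mathcal C$ be the total transmission and gradient time of the reference run. Its latency is $T\mathcal L_g+TK\mathcal L_e+\mathcal C$.

We allow non-convex losses in this section.

**Assumption 3.** Every minibatch loss $F$ is $L$-smooth, and $F+\frac\rho2|\cdot|^2$ is convex for some $\rho\ge0$. All learning rates are at most $\eta\le1/L$.

Put $\lambda=\log_2(2TKE/\varepsilon)$ and $\Lambda=\lambda+\eta\rho TKE$. For convex losses, $\Lambda=\lambda$.

### 5.2 Optimal Numbers of Rounds

**Theorem 3.** Suppose Assumption 3 holds and $\Lambda\le T$. There is a protocol that gives an $\varepsilon$-replay of the reference run with probability at least $1-\varepsilon$, using
$$O(\sqrt{T\Lambda})\ \text{global rounds}\qquad\text{and}\qquad O(\sqrt{TK\Lambda})\ \text{edge rounds}.$$
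On every link and device, the expected traffic and number of gradient evaluations are $O(\Lambda\lambda^3)$ times those of the reference run.

The latency becomes $O(\sqrt{T\Lambda}\,\mathcal L_g+\sqrt{TK\Lambda}\,\mathcal L_e+\Lambda\lambda^3\mathcal C)$. After these rounds, any participant may become a permanent straggler without affecting the result.

**Theorem 4.** Let $\eta=1/L$ and $\varepsilon\le(6TKE)^{-2}$. Suppose there is an even number of edge servers, each with the same even number of devices. Even for convex quadratic losses and unrestricted messages, computing the final global model within $\varepsilon R$ requires
$$\Omega(\min\{T,\sqrt{T\lambda}\})\ \text{global rounds}\qquad\text{and}\qquad\Omega(\min\{TK,\sqrt{TK\lambda}\})\ \text{edge rounds}.$$

In this range, Theorem 3 is optimal for convex losses in both layers at once, up to absolute constants.

## 6 Related Work

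HieAvg [1] builds on client-edge-cloud training [2]. MIFA [3] reuses each straggler's latest update. These works bound optimization error and do not recover a prescribed run.

The closest methods are parallel in time. Waveform relaxation [4] iterates on whole trajectories, and Lubich [5] studied its Chebyshev acceleration for linear systems. Zhou and Sugiyama's Picard scheme [6] uses a number of rounds linear in smoothness times simulated time, which is $\ell S$ here. Gonzalez et al. [7] analyze Jacobian-based methods for contracting systems. Araújo et al. [8] apply multigrid in time to gradient descent. For one fixed quadratic, a square-root saving follows from polynomial approximation of $x^S$ [9]. We know of no published method with square-root depth and near-linear work for general smooth convex losses.

Several ingredients are borrowed. Recursion (2) adapts Nesterov's acceleration [10]. Paying for variance by coupling to an old point comes from Katyusha [11], and nested reference points appear in [12]. Estimator (3) is a randomized multilevel estimator [13]. Holding expensive gradients fixed over several sweeps follows gradient sliding [14]. The new step is to couple to every dyadic scale with weight proportional to $2^{-j}$, which matches the variance of hearing from a straggler within $2^j$ rounds.

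The lower bounds use resisting oracles, the alternating chain of [15], and the classical slowly rotating projections of the Zeno effect. A related gap between deterministic and randomized methods is known for finite-sum minimization [16].

## 7 Conclusion

History can replace almost all submissions while preserving the straggler-free trajectory. This gives optimal latency with near-linear traffic and gradient work.

Some limits remain. Theorem 1 needs independent attendance, and Theorem 3 waits for all participants in each of its rounds. Both store polylogarithmically many vectors per step of the reference run. The near-linear count of vector operations is proved only in Corollary 1; in Theorem 3, each device sweeps its whole trajectory $O(\sqrt{TKE\Lambda})$ times. Theorem 2 leaves open deterministic servers that choose attendance adaptively.

## Appendix

### A. Proof of Lemma 1

Let $D(u)=\varphi(u)-\varphi(y_*)-\langle\nabla\varphi(y_*),u-y_*\rangle$. This function is convex, nonnegative and $\ell$-smooth, and $D(0)\le R^2/2$.

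Put $v=u_{0,k}$, so $\nabla D(v)=\delta g_k$. The standard inequality for smooth convex functions [10, Theorem 2.1.5] gives, for every $u$,
$$D(v)+\langle\delta g_k,u-v\rangle\le D(u)-\frac1{2\ell}|\nabla\varphi(u)-g_k|^2. \tag{4}$$
By smoothness and (2),
$$D(a_k)\le D(v)+\langle\delta g_k,a_k-v\rangle+\tfrac12\ell\theta^2|\Delta y_k|^2,$$
and
$$a_k=\theta\,\delta y_k+\theta y_*+\tau_0a_{k-1}+\sum_{j\ge1}\tau_ju_{j,k}.$$
Apply (4) at $y_*$, $a_{k-1}$ and the $u_{j,k}$, with weights $\theta,\tau_0,\tau_j$, which sum to one. At $y_*$, use $1/\ell\ge1$. Multiplying by $2/\theta$ gives
$$|\delta y_k-\delta g_k|^2+Z_k+\frac2\theta Q_k\le|\delta y_k|^2+\ell\theta|\Delta y_k|^2, \tag{5}$$
where $Q_k=D(a_k)-\tau_0D(a_{k-1})-\sum_{j\ge1}\tau_jD(u_{j,k})$.

We now bound $\sum_{k=1}^N\omega^kQ_k$ from below. By Jensen's inequality, $D(u_{j,k})$ is at most the corresponding block average of the $D(a_i)$. At level $j$, an index $i\ge1$ occurs for at most $2^j$ values of $k$, each with $k-i<3\cdot2^j$. Its total negative coefficient is therefore at most
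$$\omega^i\Big(\tau_0\omega+\sum_{j\ge1}\tau_j\omega^{3\cdot2^j}\Big)\le\omega^i\Big(1-\theta+\frac\theta4\Big(1+\frac32\Big)\Big)\le\omega^i .$$
Here we used $e^x\le1+2x$ on $[0,1]$ and $\sum_{j\ge1}2^j\tau_j=1/2$.

Indices $i\le0$ occur at level $j$ only for $k\le2^{j+1}$. Their total coefficient is at most
$$e^{1/4}\Big(1+\sum_{j\ge1}2^{j+1}\tau_j\Big)\le3 .$$
Hence $\sum_k\omega^kQ_k\ge-3R^2/2$. Multiply (5) by $\omega^k$, sum, and take expectations. ∎

### B. Proof of Lemma 2

Information in (1) flows only forward along the chain. The whole input sequence of a step is therefore determined by the attendance of earlier steps. So are its points (2), its $h_{j,k}$ and its $Z_k$. Condition on that attendance.

The step's own attendance is independent of this conditioning, and $\mathbb E\xi_{j,k}=\pi_j$. Thus
$$\zeta_k=\sum_{j<J}(\xi_{j,k}/\pi_j-1)h_{j,k}$$
has mean zero. It vanishes if $q=1$.

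Otherwise, $(1-q)^{-m}\ge1+qm$ gives
$$\operatorname{Var}(\xi_{j,k}/\pi_j)=1/\pi_j-1\le2^{-j}/q .$$
Let $d_j=|g_k-\nabla\varphi(u_{j,k})|$. Then $d_0=0$ and $|h_{j,k}|^2\le2d_j^2+2d_{j+1}^2$. Cauchy–Schwarz, which needs no independence between levels, gives
$$\mathbb E|\zeta_k|^2\le\frac Jq\sum_{j<J}2^{-j}|h_{j,k}|^2\le\frac{6J}q\sum_{j=1}^J2^{-j}d_j^2=\frac{12J^2}q\sum_{j=1}^J\tau_jd_j^2\le\frac{Z_k}2 .$$
Sum with weights $\omega^k$. ∎

### C. Proof of Lemma 3

We treat $s=b+1$. For smaller $s$, stop all sums and maxima earlier while keeping $b,\beta,c$.

Let $z^s$ be the dissipation of step $s$. Put $\bar z=\sum_{s\le b}z^s$ and $M=\max_{s\le b}\|\Delta y^s\|$. By Lemma 2,
$$\|\delta y^{s+1}\|^2=\|\delta y^s-\delta g^s\|^2+\|\zeta^s\|^2 .$$
Summing Lemma 1 over the segment gives
$$\|\delta y^{b+1}\|^2+\bar z/2\le\|\delta y^1\|^2+\beta M^2+3bR^2/\theta. \tag{6}$$
Expanding the square of the convex combination in (1) gives
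$$\|\delta y^1\|^2\le(1-c+c\omega)\|\delta x\|^2+c\omega R^2-c(1-c)\|\Delta x\|^2. \tag{7}$$

To bound $M$, write
$$\Delta y^s=\Delta y^1-\sum_{r<s}\Delta g^r-\Delta\sum_{r<s}\zeta^r .$$
Note that $\sqrt\omega\le1.01$. The first term has norm at most $1.01\|\Delta x\|$.

For the second term, split
$$\Delta g_k=\big(g_k-\nabla\varphi(a_{k-1})\big)+\big(\nabla\varphi(a_{k-1})-g_{k-1}\big).$$
The first bracket has squared norm at most $2\ell\theta Z_k$. For $k\ge2$, the second has norm at most $\ell\theta|\Delta y_{k-1}|$ by (2). For $k=1$, its norm is $|\nabla\varphi(0)|\le|\nabla\varphi(y_*)|+R\le3R$. By Cauchy–Schwarz,
$$\sum_{r\le b}\|\Delta g^r\|\le\sqrt{2\beta\bar z}+1.01\beta M+3.03\,bR .$$

For the third term, Lemma 2 makes the errors of different steps orthogonal. Its norm is therefore at most $2.01\sqrt{\bar z/2}$.

Since $\beta\le1/50$, these bounds give $M\le2(\|\Delta x\|+\sqrt{\bar z}+2bR)$. Hence
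$$\beta M^2\le12\beta\|\Delta x\|^2+\bar z/4+b^2R^2 .$$
Insert this and (7) into (6). The $\Delta x$ terms can be dropped because $c(1-c)\ge12\beta$. Finally, $c(\omega-1)\le6\beta\theta$, and the additive terms total at most $4b^2R^2/\theta$. ∎

### D. Proofs of Theorem 1 and Corollary 1

**Theorem 1.** Let $C$ be a large absolute constant. Take $\theta$ to be the largest power of two not exceeding
$$\min\Big\{\frac q{C\lambda^2},\ \sqrt{\frac\lambda{\ell S}}\Big\}.$$
Then $1/\theta\le2C\lambda^2S$, so $J\le(3+\log_2C)\lambda$. For large $C$, both $\theta\le1/64$ and $q\ge24J^2\theta$ hold.

Use segments of length $\lfloor1/(50\ell\theta)\rfloor$, the last possibly shorter. The first segment has exact input. Applying Lemma 3 successively, every state satisfies
$$\mathbb E|\delta y_N^s|^2\le\omega^{-N}\|\delta y^s\|^2\le\frac{4S^2R^2}\theta\,e^{6\lambda-\theta N/8}.$$
Choose
$$N=\Big\lceil\frac8\theta\Big(6\lambda+\ln\frac{8S^3}{\theta\varepsilon^3}\Big)\Big\rceil .$$
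By Markov's inequality and a union bound, some error exceeds $\varepsilon R$ with probability at most $\varepsilon/2$.

A blackout has probability at most $S(\theta N+1)e^{-q/\theta}$. Since $q/\theta\ge C\lambda^2$ and $\theta N=O(\lambda\log C)$, this is at most $\varepsilon/2$ for large $C$. The number of rounds is $N+1/\theta=O(\lambda/\theta)$, as claimed. ∎

**Corollary 1.** Generate attendance with $q=\min\{1,\lambda^{5/2}(\ell S)^{-1/2}\}$. Theorem 1 gives the round bound. Each step has $O(\lambda^3)$ expected attendances, and each attendance costs $O(\lambda)$ gradients.

It remains to avoid computing every $y_k^s$. The memory of (2) consists of $O(J)$ vectors: the latest $y$ and $a$, and, at each level, the current block sum and the two previous block means. This memory is linear in the input sequence, with scalar update matrices depending only on $k$. Over an interval of constant input, it can be advanced in $O(J^2)$ vector operations. The scalar matrices for all $O(N^2)=\tilde O(S)$ intervals can be precomputed.

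Within a segment, $y^s=y^1-\sum_{r<s}\hat g^r$. Build a balanced binary tree on its steps. Each node stores the sum of its $\hat g^r$ and the memory that (2) would have with this sum as input. Advance that memory only when the sum changes or the node is read. By linearity, the memory of any step is obtained from that of $y^1$ and $O(\log S)$ nodes.

One attendance activates at most one block per level in (3). It therefore causes $O(J)$ changes of $\hat g^s$, each touching $O(\log S)$ nodes. This is polylogarithmic work per attendance.

The inputs, outputs and $y^1$-memories of the $O(1+\ell\theta S)$ segments are updated in every round. As $N=O(\lambda/\theta)$, this also costs $\tilde O(S)$. The last sweep is computed explicitly. ∎

### E. Proof of Theorem 2

An owner that never attends could hold either of two opposite linear functions while all other functions are zero. Hence $W\ge S$.

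Put $m=\lceil8W/S\rceil+1$ and $p=\lceil8m/\ell\rceil$. Then $p\le90W/(\ell S)$, so it suffices to prove $N\ge S/(8p)$. This is trivial if $S<2p$. Otherwise, form at least $S/(4p)$ disjoint groups of $2p$ consecutive steps, ordered along the chain. Suppose for a contradiction that $N<S/(8p)$.

**Step 1: a sequence of groups that the pattern misses.** A group *opens* in the first round by which more than $p$ of its owners have attended since its previous opening, or since the start. There are at most $W/p$ openings in total.

Let $o_G(r)$ be the first opening of $G$ after round $r$, or $\infty$ if there is none. Define
$$f_0(G)=0,\qquad f_i(G)=o_G\Big(\max_{G'<G}f_{i-1}(G')\Big),$$
where an empty maximum is $0$. By induction, $f_i(G)$ is nondecreasing in $i$.

Suppose every $f_m(G)$ is finite. Each increase of $f_i(G)$ reaches a new opening of $G$. So for some $1\le i<m$, at most $W/(p(m-1))\le S/(8p)$ groups have $f_{i+1}(G)\ne f_i(G)$. At least $S/(8p)$ groups remain. If $G'<G$ both remain, then
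$$f_i(G)=f_{i+1}(G)>f_i(G').$$
These groups give distinct rounds, contradicting $N<S/(8p)$.

Thus some $f_m(G)$ is infinite. Unwinding its definition gives groups $G_1<\dots<G_h$, with $h\le m$, and rounds
$$0=r_0<r_1<\dots<r_h=\infty,\qquad r_i=o_{G_i}(r_{i-1}).$$
Each $G_i$ contains $p$ owners that are absent in every round strictly between $r_{i-1}$ and $r_i$. Call them *link $i$*.

**Step 2: the functions.** Take orthonormal vectors $e_0,\dots,e_h$ and put $\alpha=\pi/(2p)$. For link $i$ and $0\le a\le p$, define
$$\mu_a=\cos(a\alpha)e_{i-1}+\sin(a\alpha)e_i,\qquad \nu_a=-\sin(a\alpha)e_{i-1}+\cos(a\alpha)e_i .$$
Give its $a$-th owner the function $\frac\ell2\langle y+e_0,\nu_a\rangle^2$. All other functions are zero.

The vector $y_*+e_0$ always has norm at most one, so $R\le2$. Let $A_a$ and $B_a$ be its components along $\mu_a$ and $\nu_a$ after $a$ steps of the link. Then $B_0=0$ and
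$$A_a=A_{a-1}\cos\alpha+B_{a-1}\sin\alpha,\qquad B_a=(1-\ell)(B_{a-1}\cos\alpha-A_{a-1}\sin\alpha).$$
By induction, $|B_a|\le\alpha/\ell$. Therefore
$$A_p\ge A_0-\frac{3p\alpha^2}{2\ell}\ge A_0-\frac1{2m}.$$
Each link thus moves the component on $e_{i-1}$ to $e_i$ with loss at most $1/(2m)$. The final state has component at least $1/2$ on $e_h$.

**Step 3: hiding $e_h$.** Simulate all coin outcomes together. Fix $e_0$. For $1\le i<h$, choose $e_i$ after the requests of round $r_i$ are made, orthogonal to all requests so far and to the earlier vectors. Choose $e_h$ last, orthogonal also to all outputs. This is possible in a sufficiently large dimension.

The simulation is consistent. Through round $r_{i-1}$, link $i$ returns zero values and gradients. It is then absent until round $r_i$, when both of its vectors are fixed. Every output for the final state has error at least $1/2>R/5$, a contradiction. ∎

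### F. Proof of Theorem 3

**Convex steps.** The chain has $S\le3TKE$ steps. For a local step with learning rate $\eta'$, put $\kappa=1+\eta'\rho$. Then
$$w-\eta'\nabla F(w)=\kappa\big(w-\nabla\psi(w)\big),\qquad \psi=\frac{\eta'}\kappa\Big(F+\frac\rho2|\cdot|^2\Big).$$
The function $\psi$ is convex and $1$-smooth. So, in the product space, a local step is a step satisfying Assumption 1, followed by multiplication by $\kappa$. The intermediate state also has norm at most $R$. Take $\ell=1$, make every step its own segment, and perform the multiplications exactly in every sweep.

**Three speeds.** Let $\theta$ be the largest power of two not exceeding $\sqrt{\Lambda/T}/64$. Let $m_1$ and $m_2$ be the least powers of two that are at least $\sqrt K$ and $\sqrt E$. Put $\theta_0=\theta/(m_1m_2)$ and $\omega_0=e^{\theta_0/8}$.

Give local, edge and global steps the *periods* $1$, $m_2$ and $m_1m_2$. A step with period $m$ uses the parameter $\theta'=m\theta_0$ and groups the sweeps into *ticks* of length $m$.

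Let $X_k$ be the mean of its inputs $x_i$ during tick $k$, with weights proportional to $\omega_0^i$. Run (1)–(3) on the sequence $X$, treating ticks as rounds. In sweep $i$ of tick $k$, output
$$(1-c)x_i+cX_{k-1}-\hat g_k .$$
This is computable because the requests for $\hat g_k$ depend only on earlier ticks.

Each step attends each tick with probability $q'=\min\{1,600\lambda^2\theta'\}$, using independent coins shared by all participants. Since $1/\theta_0\le512\sqrt{TKE}$, each step has at most $5\lambda$ levels. The condition of Lemma 2 therefore holds.

**Error.** Let $V_k$ be the weighted variance of the inputs in tick $k$. With $\omega=\omega_0^m$ and $A=\sum_{i=0}^{m-1}\omega_0^{-i}\le m$,
$$\sum_{i\in\text{tick }k}\omega_0^i|\delta x_i|^2=A\omega^k\big(|\delta X_k|^2+V_k\big).$$
The same identity holds for the outputs. Their mean is the output of the segment run on $X$, and their variance is $(1-c)^2V_k$. In the norm with weights $\omega_0^i$, Lemma 3 therefore gives
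$$\|\delta\,\mathrm{output}\|^2\le(1+6\theta'^2)\|\delta\,\mathrm{input}\|^2+4R^2/\theta_0 .$$

Summed over all steps, $\theta'^2$ totals at most $3T\theta^2$. The factors $\kappa^2$ multiply to at most $e^{2\eta\rho TKE}$. The total amplification is thus at most $e^{3\Lambda}$.

After $Nm_1m_2$ sweeps, each state has mean squared error at most
$$4SR^2\theta_0^{-1}e^{3\Lambda-\theta N/8}.$$
Take $N=\lceil8\theta^{-1}(3\Lambda+\ln(8S^2/(\theta_0\varepsilon^3)))\rceil=O(\sqrt{T\Lambda})$. By Markov's inequality and a union bound, some error exceeds $\varepsilon R$ with probability at most $\varepsilon/2$. A blackout has probability at most $S(\theta N+1)e^{-600\lambda^2}\le\varepsilon/2$.

**Resources.** All linear operations act separately on each device's component. Evaluating a local step costs one minibatch gradient per device. Evaluating an edge step costs one edge aggregation. Evaluating a global step costs one edge aggregation and one global aggregation.

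All requests of one type in a tick are sent together. Including the cold boot, this uses $O(N)$ global rounds and $O(Nm_1)$ edge rounds.

A step has $O(\Lambda/\theta')$ ticks. It therefore has $O(\Lambda\lambda^2)$ expected attendances and $O(\Lambda\lambda^3)$ expected evaluations. One last round averages the devices' estimates of the global models, which cannot increase their error. ∎

### G. Proof of Theorem 4

Split the devices into equal halves $\mathcal A$ and $\mathcal B$. For the global bound, make each half a union of edge servers and put $H=T$. For the edge bound, split every edge server's devices equally and put $H=TK$. In each case, the halves exchange information only in rounds of the type being counted.

Take orthonormal vectors $e_0,\dots,e_{2H+1}$. Let $P_{\mathcal A}$ average the coordinate pairs $(0,1),(2,3),\dots$, and let $P_{\mathcal B}$ average $(1,2),(3,4),\dots$. Both leave all other coordinates unchanged. Give each half the loss
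$$\frac L2|(I-P)(w+e_0)|^2$$
with its own projection $P$. A local step applies that projection to $w+e_0$, so $R\le2$.

The reference run applies $(P_{\mathcal A}+P_{\mathcal B})/2$ to $e_0$ exactly $H$ times. This is a lazy random walk reflected at the left end. For $1\le j\le H$, the final model's component on $e_j$ is therefore at least
$$4^{-H}\binom{2H}{H+j}\ge\frac{e^{-2j^2/H}}{2H+1}. \tag{8}$$
The inequality follows from the standard bound $2^{-a}\binom ab\ge e^{-a\,\mathrm{KL}(b/a\,\|\,1/2)}/(a+1)$ and from $\mathrm{KL}(\frac{1+x}2\|\frac12)\le x^2$.

A protocol with $N$ exchanges has phases $r=0,\dots,N$ in which the halves work separately. Suppose $N+2\le H$. Simulate all coin outcomes together, choosing each new vector orthogonal to the earlier vectors and to all queries so far.

At the start of phase $r$, the vectors $e_0,\dots,e_r$ are fixed. First run the half that does not own the pair $(r,r+1)$. Its answers depend only on these vectors. Then choose $e_{r+1}$ and run the other half, whose answers depend only on $e_0,\dots,e_{r+1}$. After the last phase, choose the remaining vectors orthogonal also to all outputs.

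Every output now has zero component on $e_{N+2}$. By (8), success requires
$$e^{-2(N+2)^2/H}\le2(2H+1)\varepsilon\le\sqrt\varepsilon .$$
In all cases, therefore,
$$N+2\ge\min\Big\{H,\ \tfrac12\sqrt{H\ln(1/\varepsilon)}\Big\}.$$
At least one exchange is needed, and $\ln(1/\varepsilon)=\Theta(\lambda)$ in the stated range. This proves both bounds. ∎
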